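\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\ba{\mathbf a}\def\bb{\mathbf b}\def\be{\mathbf e}\def\bg{\mathbf g}
\def\bq{\mathbf q}\def\bs{\mathbf s}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bM{\mathbf M}
\def\bP{\mathbf P}\def\bPi{\mathbf\Pi}\def\zero{\mathbf 0}
\def\E{\mathbb E}\def\R{\mathbb R}\def\tr{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{Perfect Parallelization Beyond Quadratics:\\ Convex Optimization with Almost Optimally Few Scalar Queries}
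\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg and Derezi\'nski showed that on quadratics, momentum lets methods such as randomized coordinate descent use large mini-batches without increasing the work of the unaccelerated method. We show that for coordinate and random-direction methods, perfect parallelization holds on all smooth convex functions, and at almost the smallest possible amount of work. Suppose that $F$ is $L$-smooth and that the square root of its Hessian has trace at most $S$ at every point. With $m$ directional derivatives or function values per round, our algorithm reaches error $\epsilon$ from distance $R$ in $(S/m+\sqrt L)R/\sqrt\epsilon$ rounds, up to a factor $(LR^2/\epsilon)^{o(1)}$. The bound does not depend on the dimension, and its first term is necessary for every randomized algorithm. The best earlier bound of this type required a Lipschitz Hessian and included a term linear in the dimension. With partial derivatives, the same algorithm improves on accelerated coordinate descent by a factor as large as $d^{1/2-o(1)}$ in dimension $d$. We also show that minimizing over random subspaces removes the outlying Hessian eigenvalues of a convex function, even when the eigenvectors change arbitrarily from point to point.
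\end{abstract}

\section{Introduction}
We study the problem
\begin{align}
\min_{\bw\in\R^d}\ F(\bw),\label{e:main}
\end{align}
where $F$ is convex and $L$-smooth, and the algorithm sees the gradient one number at a time. Coordinate descent reads a partial derivative. Zeroth-order and forward-mode methods read a directional derivative. Both can be written as stochastic gradient descent (SGD),
\begin{align}
\bw_{t+1}=\bw_t-\alpha\,\bPi_t\nabla F(\bw_t),\qquad \E\,\bPi_t=\bI,\label{e:sgd}
\end{align}
with a random rank-one matrix $\bPi_t$. The noise in \eqref{e:sgd} vanishes at the minimizers, so these methods operate in the interpolation regime. Their cost has two parts: the total number of queries (the \emph{work}), and the number of rounds when $m$ queries can be made in parallel.

For quadratics, Garg and Derezi\'nski \cite{garg} proved that mini-batch SGD with classical momentum needs $\tilde O(\kappa_f/m+\sqrt{\kappa_f})$ rounds, where $\tilde O(\kappa_f)$ is the work of plain SGD. They call this perfect parallelization, since the work stays the same until the rounds reach an accelerated rate. Their paper also exposes a conflict. Specialized acceleration schemes such as \cite{kpp} do less work at $m=1$, but lose this advantage as $m$ grows. A similar trade-off between work and rounds appears in \cite{mass,morwani}. One would like a method that starts from the least possible work and keeps it under mini-batching. One would also like a guarantee that does not need $F$ to be quadratic.

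For general convex $F$, even the least possible work was not known in terms of the Hessian spectrum. Let $R$ be the initial distance to a minimizer. Accelerated random directions need $O(d\sqrt L R/\sqrt\epsilon)$ queries \cite{ns}. Accelerated coordinate descent needs $O(\sum_i\sqrt{L_i}\,R/\sqrt\epsilon)$, where $L_i$ bounds the $i$th diagonal entry of the Hessian \cite{nuacdm,nstich}. Both bounds can grow with $d$ even when most Hessian eigenvalues are tiny. Yue, Yang, Fang and Lin \cite{yue} proposed to measure complexity by
\begin{align}
S_p:=\sup_{\bx\in\R^d}\tr\big(\nabla^2F(\bx)^p\big).\label{e:Sp}
\end{align}
They give a bound of $\tilde O(S_{1/2}/\sqrt\mu)$ queries for $\mu$-strongly convex quadratics. For other convex functions they assume a Lipschitz Hessian and obtain $\tilde O(S_{1/2}\,\epsilon^{-1/2}+d\,\epsilon^{-2/7})$, with $R$ and the Lipschitz constant held fixed.

\subsection{Our contributions}
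We determine the least possible work in terms of $S_p$ for $1/2\le p\le1$, and we show that it survives mini-batching. Up to a subpolynomial factor, the conclusion is as follows.
\begin{center}
\emph{On smooth convex functions, nested momentum attains the optimal number of\\ scalar queries and the round count of Nesterov's method at the same time.}
\end{center}
\textbf{Main result.} Theorem~\ref{t:main} gives an algorithm that makes $m$ queries per round and reaches expected error $\epsilon$ in
\begin{align}
\Big(\frac{S_{1/2}}{m}+\sqrt L\Big)\frac{R}{\sqrt\epsilon}\cdot\Big(\frac{LR^2}{\epsilon}\Big)^{o(1)}\label{e:headline}
\end{align}
rounds. This removes both the Lipschitz assumption and the dimension from the bound of \cite{yue}. The first term is necessary for all randomized algorithms, whatever their memory or running time (Proposition~\ref{p:lower}). Hence \eqref{e:headline} is almost optimal for every $m\le S_{1/2}/\sqrt L$. For $1/2<p\le1$ there is no loss in the work at all: in high dimension the minimax number of queries is $\Theta_p(S_p(R^2/\epsilon)^p)$.

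\textbf{Applications.} With partial derivatives, our bound replaces the square roots of the diagonal entries of the Hessian by the diagonal entries of its square root. The latter are never larger, and they can be smaller by a factor of $\sqrt d$. We also extend \emph{blocking}, which \cite{garg} combine with mini-batching, from linear systems to convex functions (Theorem~\ref{t:block}). For instance, $d^{1/3}$ outlying eigenvalues of any size cost only logarithmic and subpolynomial factors.

\subsection{Overview of our techniques}
\paragraph{Limitations of prior approaches.} Analyses for quadratics split the dynamics along a fixed eigenbasis. No such basis exists here, and \eqref{e:Sp} does not provide a single small matrix that dominates all the Hessians. For example, the Hessian of $\log\sum_ie^{w_i}$ has trace at most $1$ everywhere, while any matrix that dominates it everywhere has trace at least $d/4$. Standard analyses for convex functions track the Euclidean distance to a minimizer. In that norm a rank-one estimate of the gradient has relative variance of order $d$, whatever the spectrum.

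\paragraph{Our approach.} We never try to keep the iterates close to a minimizer. We only keep their \emph{gradients} and \emph{values} close to those of certain proximal points. The argument has two components.
\medskip

\quad\textbf{1. Variance: \textit{Measuring noise by Moreau envelopes}.} The envelope of $F$ at level $\lambda$ caps every Hessian eigenvalue at $\lambda$. Its Laplacian is therefore at most $\lambda d_\lambda$, where $d_\lambda\le S_p\lambda^{-p}$ is the effective dimension. A Laplacian does not depend on eigenvectors. As a result, about $d_\lambda$ random measurements of a vector are enough to use it in a proximal problem at level $\lambda$.
\medskip

\quad\textbf{2. Bias: \textit{Nested momentum with lazy gradients}.} Nesterov's method reduces a proximal problem at level $\lambda$ to about $\sqrt K$ problems at level $K\lambda$. We apply this reduction recursively and never compute a full gradient. Each gradient is stored as the point where it would be evaluated, and it is sampled afresh whenever it is needed. Starting from level $\lambda_0$, level $\lambda$ is visited about $\sqrt{\lambda/\lambda_0}$ times, at a cost of $d_\lambda$ per visit. The product is at most $S_{1/2}/\sqrt{\lambda_0}$ at every level.

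\section{Further related work}
For least squares, the effect of batch size on momentum methods is studied in \cite{garg,mass,morwani,wang}. Yarotsky \cite{yarotsky} accelerates SGD on quadratics with power-law spectra by using long memory. Chen, Ding and Fang \cite{chen} accelerate single-pass SGD for generalized linear models. These works sample data points, whereas we sample linear measurements of the full gradient. The two models overlap in coordinate descent for linear systems, the main application in \cite{garg}. Mini-batch accelerated coordinate descent for convex functions is analyzed in \cite{hr}. For a smoothness matrix with unit diagonal and uniform sampling, the bound there is $\tilde O(d/(m\sqrt\mu)+\sqrt{dL/(m\mu)})$, which reaches $\sqrt{L/\mu}$ only when $m$ is of order $d$.

Spectrum-dependent bounds have been used to explain zeroth-order fine-tuning of language models \cite{mezo} and to reduce communication \cite{core}. For linear systems, block methods remove outlying eigenvalues \cite{dy,kpp}. Derezi\'nski and Sidford \cite{ds} obtain running times governed by generalized means of the eigenvalues, including the mean that corresponds to $S_{1/2}$ and smaller ones. Their recursive preconditioners are built from an explicit dense matrix.

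Several of our ingredients are borrowed. One level of the recursion is an accelerated proximal point method \cite{guler,catalyst}, with errors treated in the spirit of \cite{schmidt}. Recursion over curvature scales appears in \cite{ds,bsls}. Sampling differences of gradients is the control variate of \cite{sega}. Our block step is a nonlinear form of dual random projection \cite{drp} and the Hessian sketch \cite{pw}, and Gaussian width was linked to training in random subspaces in \cite{larsen}. To our knowledge, the lazy recursion and the use of the envelope's Laplacian to control it are new.

\section{Sketched gradient framework}\label{s:framework}
\paragraph{Notation.} Throughout, $F:\R^d\to\R$ is convex and twice continuously differentiable, satisfies $\nabla^2F\preceq L\bI$, and attains its minimum $F^*$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\rms{X}=(\E\|X\|^2)^{1/2}$. The letter $C$ denotes absolute constants. For $\lambda>0$, the Moreau envelope and the effective dimension are
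\begin{align*}
F_\lambda(\by)=\min_\bx\Big\{F(\bx)+\frac\lambda2\|\bx-\by\|^2\Big\},\qquad
d_\lambda=\sup_\bx\ \tr\big[\nabla^2F(\bx)(\nabla^2F(\bx)+\lambda\bI)^{-1}\big].
\end{align*}
The minimizer $\bar\bx$ is the \emph{proximal point}. It is characterized by $\by=\bar\bx+\nabla F(\bar\bx)/\lambda$. Together with the inverse function theorem, this gives
\begin{align}
\nabla F_\lambda(\by)=\nabla F(\bar\bx),\qquad
\nabla^2F_\lambda(\by)=\lambda\bH(\bH+\lambda\bI)^{-1},\qquad \bH=\nabla^2F(\bar\bx).\label{e:moreau}
\end{align}
Thus $F_\lambda$ is convex and $\lambda$-smooth, and $\tr\nabla^2F_\lambda\le\lambda d_\lambda$. Since $h/(h+\lambda)\le(h/\lambda)^p$ for $0<p\le1$, we have $d_\lambda\le S_p\lambda^{-p}$. In all our results, $d_\lambda$ may be replaced by any known nonincreasing upper bound.

\paragraph{Sketches.} A \emph{sketch} is a random matrix $\bPi$ with $\E\,\bPi=\bI$ and finite second moments. A \emph{query} returns $\bPi\nabla F(\bx)$ for a chosen point $\bx$ and a sampled $\bPi$. The same sample may be used at several points. We write $\bPi^{[r]}$ for the average of $r$ independent samples.

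\begin{definition}\label{d:profile}
A function $D:(0,\infty)\to[0,\infty)$ is a noise profile for $(F,\bPi)$ if for all $\lambda>0$, $r\ge1$ and $\by,\bv\in\R^d$, the point $\by'=\by+(\bPi^{[r]}\bv-\bv)/\lambda$ satisfies
\begin{align}
\E\,F_\lambda(\by')\le F_\lambda(\by)+\frac{D(\lambda)+2}{2r\lambda}\,\|\bv\|^2.\label{e:profile}
\end{align}
\end{definition}

\paragraph{Example 1: Random directions.} Let $\bPi=\bg\bg^\top$ with $\bg\sim\mathcal N(\zero,\bI)$. A query is one directional derivative. If $F$ is a sum of functions held by workers who share a random seed, then a query costs one transmitted number per worker.

\paragraph{Example 2: Coordinate descent.} Fix $0<p\le1$, and let $c_i>0$ satisfy $(\nabla^2F(\bx)^p)_{ii}\le c_i$ for all $\bx$. Draw $i$ with probability $\pi_i=c_i/\sum_jc_j$ and let $\bPi=\be_i\be_i^\top/\pi_i$. A query is one partial derivative. For $p=1/2$, Jensen's inequality shows that $c_i=\sqrt{L_i}$ is always valid. If $\nabla^2F\preceq\bM$ everywhere, as in logistic regression, then the smaller value $c_i=(\bM^{1/2})_{ii}$ is valid, because the square root is operator monotone.

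\paragraph{Effect of mini-batching.} The next two facts are all that the main theorem needs to know about the noise. They are proved in Appendix~\ref{a:props}.

\begin{proposition}\label{p:examples}
Example 1 has noise profile $D(\lambda)=d_\lambda$. Example 2 has noise profile $D(\lambda)=2\lambda^{-p}\sum_ic_i$.
\end{proposition}

\begin{proposition}\label{p:grad}
In the setting of Definition~\ref{d:profile},
\begin{align*}
\E\|\nabla F_\lambda(\by')-\nabla F_\lambda(\by)\|^2\le\frac{D(\lambda)+2}{r}\,\|\bv\|^2.
\end{align*}
\end{proposition}

\section{Main result}
Let $\bw_0$ be the starting point and $R$ its distance to the set of minimizers. The subpolynomial factor in our bounds is
\begin{align*}
\Gamma(\kappa)=\exp\big(C\sqrt{\ln\bar\kappa\,\ln\ln\bar\kappa}\big),\qquad\bar\kappa=\max\{\kappa,16\}.
\end{align*}

\begin{theorem}\label{t:main}
Let $D$ be a noise profile for $(F,\bPi)$. For $\lambda_0>0$, put
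\begin{align*}
\kappa=L/\lambda_0,\qquad W=\sup_{\lambda\ge\lambda_0}D(\lambda)\sqrt{\lambda/\lambda_0}.
\end{align*}
For every $K\ge100$, the output $\bw$ of \textsc{Solve}$(\lambda_0,\bw_0,\zero)$ in Algorithm~\ref{alg} satisfies
\begin{align}
\E\,F(\bw)-F^*\le\tfrac32\lambda_0R^2.\label{e:guarantee}
\end{align}
\begin{enumerate}
\item[(a)] For a suitable $K$ depending only on $\kappa$, and every $m\ge1$, the algorithm runs in at most $(W/m+\sqrt\kappa)\,\Gamma(\kappa)$ rounds of at most $m$ queries.
\item[(b)] If $D(\lambda)\le S\lambda^{-p}$ with $p>1/2$, then for a suitable $K$ depending only on $p$, the algorithm makes $O_p((S+L^p)\lambda_0^{-p})$ queries in total.
\end{enumerate}
\end{theorem}

We say that $F$ has \emph{$\mu$-quadratic growth} if $F(\bw)-F^*$ is at least $\mu/2$ times the squared distance from $\bw$ to the minimizers. This covers strongly convex functions and singular consistent linear systems.

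\begin{corollary}\label{c:main}
Let $p\in[1/2,1]$. Let $S=S_p$ in Example 1, and $S=\sum_ic_i$ in Example 2.
\begin{enumerate}
\item[(a)] For $p=1/2$, expected error $\epsilon$ is reached in $(S/m+\sqrt L)\,R\,\epsilon^{-1/2}\,\Gamma(LR^2/\epsilon)$ rounds.
\item[(b)] For $p=1/2$ and $\mu$-quadratic growth, expected error $\epsilon\,(F(\bw_0)-F^*)$ is reached in $(S/m+\sqrt L)\,\mu^{-1/2}\,\Gamma(L/\mu)\lceil\log_2(1/\epsilon)\rceil$ rounds.
\item[(c)] For $p>1/2$, expected error $\epsilon$ is reached with $O_p(S(R^2/\epsilon)^p)$ queries.
\end{enumerate}
\end{corollary}

The matching lower bound is a standard dimension count. In view of Corollary~\ref{c:main}, it says that the hardest functions in these classes are essentially no harder than isotropic quadratics on a known subspace.

\begin{proposition}\label{p:lower}
Let $1\le k\le d$ and $h,R>0$. Consider any randomized algorithm that makes at most $k/4$ adaptive queries, each returning a function value and a derivative in a direction of its choice. There is a quadratic with Hessian $\mathrm{diag}(h\bI_k,\zero)$ and a minimizer at distance $R$ from $\bw_0$ on which its expected error is at least $hR^2/4$.
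\end{proposition}

\begin{remark}
Take $h=8\epsilon/R^2$ and $k=\lfloor Sh^{-p}\rfloor$. Whenever $1\le k\le d$, it follows that $\Omega(S(R^2/\epsilon)^p)$ queries are necessary in both examples. We do not claim that the term $\sqrt L R/\sqrt\epsilon$, which is the iteration count of Nesterov's method \cite{nesterov}, is optimal for every $S$.
\end{remark}

\begin{remark}
Suppose that $\bI\preceq\nabla^2F\preceq\bM=\bI+d\,\mathbf 1\mathbf 1^\top$. The bound of \cite{nuacdm,nstich} is of order $\sum_i\sqrt{M_{ii}}\ge d^{3/2}$ partial derivatives per halving of the error. Since $\tr\bM^{1/2}\le2d$, Corollary~\ref{c:main}(b) needs $d^{1+o(1)}$.
\end{remark}

\begin{remark}
In Example 1, two exact function values can replace each query of Algorithm~\ref{alg}. A difference quotient with step $\rho$ has error at most $L\rho\|\bg\|^2/2$. The algorithm is a fixed finite composition of linear maps and Lipschitz gradients, so its output moves by at most $\rho$ times a polynomial in the norms of the sampled vectors. For small $\rho$, the effect on $\E F(\bw)$ is as small as we like.
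\end{remark}

\subsection{Proof sketch}
We call a vector \emph{explicit} if the algorithm holds its coordinates. We call it \emph{lazy} if the algorithm holds only a representation $\sum_j\gamma_j\nabla F(\bx_j)$ with known scalars $\gamma_j$ and explicit points $\bx_j$. Forming lazy vectors takes no queries. Applying $\bPi^{[r]}$ to a lazy vector with $k$ terms takes $kr$ parallel queries and gives an explicit vector.

A \emph{task at level $\lambda$} is a pair $(\bb,\ba)$, where $\bb$ is explicit and $\ba$ is either zero or a single lazy gradient. With the task we associate
\begin{align}
\by=\bb+\ba/\lambda,\qquad\bar\bu=\nabla F_\lambda(\by)=\nabla F(\bar\bx),\qquad\Delta=\|\ba-\bar\bu\|=\lambda\|\bb-\bar\bx\|,\label{e:task}
\end{align}
where $\bar\bx$ is the proximal point of $\by$. So $\bb$ and $\ba$ are guesses for a proximal point and its gradient, and $\Delta$ is the error of both.

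\begin{definition}\label{d:solver}
A solver at level $\lambda$ is a randomized procedure that maps every task to an explicit point $\bx$ with
\begin{align}
\rms{\nabla F(\bx)-\bar\bu}\le\frac\Delta2\qquad\text{and}\qquad\E\,F(\bx)\le F_\lambda(\by)+\frac{\Delta^2}\lambda.\label{e:solver}
\end{align}
\end{definition}
The definition places no condition on $\|\bx-\bar\bx\|$. This freedom is what allows dimension-free bounds.

\subsubsection{Bias: Momentum between two levels}
Let $\Lambda=K\lambda$. For a given task, define
\begin{align}
\by(\bs)=\bb+\frac{\ba+(K-1)\bs}{\Lambda},\qquad
\psi(\bs)=\frac{\Lambda}{K-1}F_\Lambda(\by(\bs))+\frac12\|\bs-\ba\|^2.\label{e:psi}
\end{align}
The function $\psi$ has condition number $K$, and its minimizer $\bs^*$ satisfies $\nabla F_\Lambda(\by(\bs^*))=\bar\bu$. We run $O(\sqrt K\log K)$ steps of Nesterov's method on $\psi$. Each step needs an approximation of $\nabla F_\Lambda(\by(\bq_t))$ at a lazy vector $\bq_t$, with error $O(\Delta/K)$.

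\subsubsection{Variance: Refinement with fresh sketches}
Given a guess $\ba_i$ for $\nabla F_\Lambda(\by(\bq_t))$, we would like to solve the task $(\by(\bq_t)-\ba_i/\Lambda,\ \ba_i)$ at level $\Lambda$. Its first entry is not explicit, so we sketch its lazy part. By Proposition~\ref{p:grad}, this barely changes the answer. The solver at level $\Lambda$ then halves the error of the guess, and $O(\log K)$ repetitions give the required accuracy. Because each level restores its own accuracy, the errors do not accumulate through the recursion.

\begin{algorithm}[H]
\caption{\textsc{Solve}$(\lambda,\bb,\ba)$}\label{alg}
\begin{algorithmic}[1]
\Statex Parameters: $K\ge100$, $\ \beta=\frac{\sqrt K-1}{\sqrt K+1}$, $\ T=\lceil4\sqrt K\ln K\rceil$, $\ n=\lceil4\log_2K\rceil$.
\State \textbf{if} $\lambda\ge2L$ \textbf{then return} $\bb$
\State $\Lambda\gets K\lambda$,\quad $r\gets\lceil K^8(D(\Lambda)+2)\rceil$,\quad $\bs_{-1},\bs_0\gets\zero$
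\For{$t=0,\dots,T$}
 \State $\bq_t\gets\bs_t+\beta(\bs_t-\bs_{t-1})$,\quad $\ba_0\gets\ba$ \Comment{lazy}
 \For{$i=0,\dots,n-1$}
  \State $\bv_i\gets\ba+(K-1)\bq_t-\ba_i$ \Comment{lazy, at most $T+2$ terms}
  \State $\bb_i\gets\bb+\bPi^{[r]}\bv_i/\Lambda$, with fresh samples \Comment{the only queries}
  \State $\bx\gets\textsc{Solve}(\Lambda,\bb_i,\ba_i)$
  \State $\ba_{i+1}\gets\nabla F(\bx)$ \Comment{lazy}
 \EndFor
 \State $\bs_{t+1}\gets\bq_t-(\ba_n+\bq_t-\ba)/K$ \Comment{lazy}
\EndFor
\State \Return the last $\bx$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One level]\label{l:level}
For $\lambda\ge2L$, returning $\bb$ is a solver at level $\lambda$. For any $\lambda$, the remaining lines of Algorithm~\ref{alg} form a solver at level $\lambda$, provided that the inner call is to a solver at level $K\lambda$.
\end{lemma}

\paragraph{Unfolding the recursion.} Each level makes $O(\sqrt K\log^2K)$ calls to the next. We lose $O(\log^2K)$ per level, and a power of $K$ once. Balancing these two losses gives $\Gamma(\kappa)$. The full proof is in Appendix~\ref{a:main}.

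\section{Blocking}
We can stop the recursion early and solve its last level by minimizing over a random subspace. Given a task at level $\lambda$, the \emph{block step} draws $\bG\in\R^{d\times r}$ with independent $\mathcal N(0,1/r)$ entries. It then finds an approximate minimizer $\hat\bz$ of
\begin{align}
\varphi(\bz)=F(\bb+\bG\bz)-\ip{\ba}{\bG\bz}+\frac\lambda2\|\bz\|^2\label{e:block}
\end{align}
by a cutting-plane method, and returns $\bb+\bG\hat\bz$.

\begin{lemma}[Block step]\label{l:block}
With $r=\lceil C(d_\lambda+\ln(2+L/\lambda))\rceil$, the block step is a solver at level $\lambda$. It uses $O(r^2\ln(2+dL/\lambda))$ directional derivatives in expectation.
\end{lemma}

\begin{theorem}\label{t:block}
Let $0<\lambda_0\le\lambda_{\rm b}$ and $\ell=\ln(2+dL/\lambda_0)$. The guarantee \eqref{e:guarantee} can be attained with an expected number of directional derivatives at most
\begin{align*}
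\Big(\sup_{\lambda_0\le\lambda\le\lambda_{\rm b}}d_\lambda\sqrt{\lambda/\lambda_0}
\ +\ \ell\,(d_{\lambda_{\rm b}}+\ell)^2\sqrt{\lambda_{\rm b}/\lambda_0}\Big)\,\Gamma(\lambda_{\rm b}/\lambda_0).
\end{align*}
\end{theorem}
The proofs are in Appendix~\ref{a:block}. We give two consequences.

\paragraph{Outlying eigenvalues.} Suppose that $F$ has $\mu$-quadratic growth, and that at every point at most $k$ Hessian eigenvalues exceed $L_0$, where $1\le k\le d$ and $L_0\ge\mu$. Then $d_\lambda\le k+dL_0/(L_0+\lambda)$. With $\lambda_0=\mu/6$ and $\lambda_{\rm b}=dL_0/k$, the expected error is halved using
\begin{align*}
\big(d+k^{3/2}d^{1/2}\big)\sqrt{L_0/\mu}\cdot(dL_0/\mu)^{o(1)}\,\ell^3
\end{align*}
queries. The size of the outliers enters only through the logarithm $\ell$.

\paragraph{Power-law spectra.} Suppose that $R=1$, and that at every point the $i$th largest Hessian eigenvalue is at most $i^{-\alpha}$, with $\alpha>1$. Then $d_\lambda=O_\alpha(\lambda^{-1/\alpha})$. For $\alpha<2$, Theorem~\ref{t:main}(b) and Proposition~\ref{p:lower} show that the query complexity in high dimension is $\Theta_\alpha(\epsilon^{-1/\alpha})$. For $\alpha\ge2$, Theorem~\ref{t:main}(a) gives $\epsilon^{-1/2-o(1)}$. Theorem~\ref{t:block} with $\lambda_{\rm b}=\lambda_0$ gives $O_\alpha(\epsilon^{-2/\alpha}\ell^3)$, which has a better exponent when $\alpha>4$.

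\section{Conclusions}
For coordinate and random-direction methods, perfect parallelization is compatible with almost optimal work, and it does not require a quadratic objective. The results have limits. The constants are far from practical, and the queries must be exact or very accurate. The iterates may travel far from $\bw_0$, so the Hessian bounds are needed on all of $\R^d$. We do not treat noise that comes from sampling data. It remains open whether $\Gamma$ can be made polylogarithmic, and what the exact query complexity is for $p<1/2$.

\appendix
\section{Convergence analysis of nested momentum}\label{a:main}
Fix a task at level $\lambda$, and use the notation of \eqref{e:task} and \eqref{e:psi}.

\begin{lemma}[Change of level]\label{l:psi}
The function $\psi$ is $1$-strongly convex and $K$-smooth, with
\begin{align*}
\nabla\psi(\bs)=\nabla F_\Lambda(\by(\bs))+\bs-\ba.
\end{align*}
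Its minimizer is $\bs^*=\ba-\bar\bu$, and its minimum is $\psi^*=\frac\Lambda{K-1}F_\lambda(\by)$. For every $\bs$,
\begin{align}
\|\nabla F_\Lambda(\by(\bs))-\bar\bu\|\le(K-1)\|\bs-\bs^*\|,\qquad
F_\Lambda(\by(\bs))\le F_\lambda(\by)+\frac{K}{2\lambda}\|\bs-\bs^*\|^2.\label{e:transfer}
\end{align}
\end{lemma}
\begin{proof}
The gradient formula is the chain rule. The map $\bs\mapsto\nabla F_\Lambda(\by(\bs))$ is the gradient of a convex function and is $(K-1)$-Lipschitz. This gives the first claim.

Since $\bar\bx=\bb+(\ba-\bar\bu)/\lambda$, we have $\by(\bs^*)=\bar\bx+\bar\bu/\Lambda$. So $\bar\bx$ is also the proximal point of $\by(\bs^*)$ at level $\Lambda$, and $\nabla F_\Lambda(\by(\bs^*))=\bar\bu$. This proves that $\nabla\psi(\bs^*)=\zero$, as well as the first inequality. Next,
\begin{align*}
\frac{K-1}\Lambda\psi^*=F(\bar\bx)+\frac{\|\bar\bu\|^2}{2\Lambda}+\frac{(K-1)\|\bar\bu\|^2}{2\Lambda}=F(\bar\bx)+\frac{\|\bar\bu\|^2}{2\lambda}=F_\lambda(\by).
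\end{align*}
The second inequality follows from $\frac\Lambda{K-1}F_\Lambda(\by(\bs))\le\psi(\bs)\le\psi^*+\frac K2\|\bs-\bs^*\|^2$ and $(K-1)/\Lambda\le1/\lambda$.
\end{proof}

\begin{lemma}[Momentum with errors]\label{l:nag}
Let $\tau=K^{-1/2}$, $\bs_{-1}=\bs_0=\zero$, and
\begin{align*}
\bq_t=\bs_t+\beta(\bs_t-\bs_{t-1}),\qquad\bs_{t+1}=\bq_t-(\nabla\psi(\bq_t)+\boldsymbol\xi_t)/K.
\end{align*}
If the random errors satisfy $\rms{\boldsymbol\xi_j}\le\eta$ for all $j<t$, then
\begin{align*}
\rms{\bq_t-\bs^*}\le\sqrt2\,\big(e^{-\tau t/2}\sqrt K\,\Delta+2\eta\big).
\end{align*}
\end{lemma}
\begin{proof}
Put $\bz_t=\bs_{t-1}+(\bs_t-\bs_{t-1})/\tau$ and $\mathcal E_t=\psi(\bs_t)-\psi^*+\frac12\|\bz_t-\bs^*\|^2$. Then $\bq_t=(\bs_t+\tau\bz_t)/(1+\tau)$, so strong convexity gives $\|\bq_t-\bs^*\|\le\sqrt{2\mathcal E_t}$. Also $\mathcal E_0\le K\Delta^2$, because $\|\bs^*\|=\Delta$.

First suppose that $\boldsymbol\xi_t=\zero$, and write $\bg=\nabla\psi(\bq_t)$. The definitions give
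\begin{align*}
\bz_{t+1}=(1-\tau)\bz_t+\tau\bq_t-\tau\bg,\qquad
\tau\big((1-\tau)\bz_t+\tau\bq_t-\bs^*\big)=\bq_t-(1-\tau)\bs_t-\tau\bs^*=:\mathbf h.
\end{align*}
By smoothness, convexity of the squared norm, and strong convexity, respectively,
\begin{align*}
\psi(\bs_{t+1})&\le\psi(\bq_t)-\tfrac{\tau^2}2\|\bg\|^2,\\
\tfrac12\|\bz_{t+1}-\bs^*\|^2&\le\tfrac{1-\tau}2\|\bz_t-\bs^*\|^2+\tfrac\tau2\|\bq_t-\bs^*\|^2-\ip\bg{\mathbf h}+\tfrac{\tau^2}2\|\bg\|^2,\\
\psi(\bq_t)-\ip\bg{\mathbf h}&\le(1-\tau)\psi(\bs_t)+\tau\psi^*-\tfrac\tau2\|\bq_t-\bs^*\|^2.
\end{align*}
Adding the three inequalities gives $\mathcal E_{t+1}\le(1-\tau)\mathcal E_t$.

A nonzero error moves $\bs_{t+1}$ by $\|\boldsymbol\xi_t\|/K$ and $\bz_{t+1}$ by $\tau\|\boldsymbol\xi_t\|$. The function $\sqrt{\psi-\psi^*}$ is $\sqrt{K/2}$-Lipschitz, since $\|\nabla\psi\|^2\le2K(\psi-\psi^*)$. So the square root of each summand of $\mathcal E_{t+1}$ moves by at most $\tau\|\boldsymbol\xi_t\|/\sqrt2$. On every sample path we therefore have
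\begin{align*}
\sqrt{\mathcal E_{t+1}}\le(1-\tau/2)\sqrt{\mathcal E_t}+\tau\|\boldsymbol\xi_t\|.
\end{align*}
Take $L^2$ norms and sum the geometric series.
\end{proof}

\subsection{Proof of Lemma~\ref{l:level}}
\paragraph{Base case.} Let $\lambda\ge2L$. Since $\|\bb-\bar\bx\|=\Delta/\lambda$, smoothness gives $\|\nabla F(\bb)-\bar\bu\|\le\Delta/2$ and
\begin{align*}
F(\bb)\le F(\bar\bx)+\frac{\|\bar\bu\|\Delta}\lambda+\frac{\Delta^2}{4\lambda}
\le F(\bar\bx)+\frac{\|\bar\bu\|^2}{2\lambda}+\frac{3\Delta^2}{4\lambda}\le F_\lambda(\by)+\frac{\Delta^2}\lambda.
\end{align*}

\paragraph{Accuracy of the inner loop.} Put $\bu_t=\nabla F_\Lambda(\by(\bq_t))$. The outer loop is the iteration of Lemma~\ref{l:nag} with $\boldsymbol\xi_t=\ba_n-\bu_t$. We prove by induction on $t$ that
\begin{align}
\rms{\boldsymbol\xi_t}\le\eta:=\Delta/(40K).\label{e:eta}
\end{align}
Assume this for all earlier steps. Lemma~\ref{l:nag} gives $\rms{\bq_t-\bs^*}\le2\sqrt K\Delta$, and hence $\rms{\bq_t}\le3\sqrt K\Delta$. Let $\delta_i=\rms{\ba_i-\bu_t}$. By \eqref{e:transfer},
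\begin{align*}
\delta_0\le\Delta+2(K-1)\sqrt K\Delta\le2K^{3/2}\Delta.
\end{align*}
Suppose that $\delta_i\le2K^{3/2}\Delta$. Then
\begin{align}
\rms{\bv_i}\le(K-1)\rms{\bq_t}+\delta_0+\delta_i\le7K^{3/2}\Delta.\label{e:v}
\end{align}
The point that \eqref{e:task} associates with the task $(\bb_i,\ba_i)$ at level $\Lambda$ is
\begin{align*}
\by_i'=\bb_i+\ba_i/\Lambda=\by(\bq_t)+(\bPi^{[r]}\bv_i-\bv_i)/\Lambda.
\end{align*}
Let $\bu_i'=\nabla F_\Lambda(\by_i')$. The sketch is independent of $\bq_t$ and $\bv_i$, and $(D(\Lambda)+2)/r\le K^{-8}$. Applying Proposition~\ref{p:grad} conditionally on the past, we get
\begin{align}
\rms{\bu_i'-\bu_t}\le K^{-4}\rms{\bv_i}\le7K^{-5/2}\Delta.\label{e:shift}
\end{align}
The guarantee of the inner solver, applied conditionally on its input, gives $\rms{\ba_{i+1}-\bu_i'}\le\frac12\rms{\ba_i-\bu_i'}$. Two triangle inequalities now yield
\begin{align*}
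\delta_{i+1}\le\tfrac12\delta_i+\tfrac{21}2K^{-5/2}\Delta.
\end{align*}
In particular $\delta_{i+1}\le2K^{3/2}\Delta$, so the argument applies to every $i$. Unfolding it gives
\begin{align}
\delta_i\le2^{1-i}K^{3/2}\Delta+21K^{-5/2}\Delta.\label{e:delta}
\end{align}
Since $2^{-n}\le K^{-4}$ and $K\ge100$, we obtain $\delta_n\le23K^{-5/2}\Delta\le\eta$. This proves \eqref{e:eta}.

\paragraph{The gradient bound.} By the choice of $T$, we have $e^{-\tau T/2}\le K^{-2}$. Lemma~\ref{l:nag} gives
\begin{align}
K\rms{\bq_T-\bs^*}\le\sqrt2\,\big(K^{-1/2}+\tfrac1{20}\big)\Delta\le\Delta/4.\label{e:final}
\end{align}
The output satisfies $\nabla F(\bx)=\bu_T+\boldsymbol\xi_T$. By \eqref{e:transfer}, $\rms{\nabla F(\bx)-\bar\bu}\le\Delta/4+\eta\le\Delta/2$.

\paragraph{The value bound.} The output comes from the call with $t=T$ and $i=n-1$. By \eqref{e:shift} and \eqref{e:delta}, this call has $\rms{\ba_i-\bu_i'}\le32K^{-5/2}\Delta$. We apply the inner solver's value bound, then \eqref{e:profile} with \eqref{e:v}, and then \eqref{e:transfer} with \eqref{e:final}:
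\begin{align*}
\E F(\bx)&\le\E F_\Lambda(\by_i')+\frac{32^2\Delta^2}{K^5\Lambda}
\le\E F_\Lambda(\by(\bq_T))+\frac{(25+32^2)\Delta^2}{K^5\Lambda}\\
&\le F_\lambda(\by)+\Big(\frac1{32K}+\frac{1049}{K^6}\Big)\frac{\Delta^2}\lambda\le F_\lambda(\by)+\frac{\Delta^2}{\lambda}.
\end{align*}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:main}}
\paragraph{Accuracy.} By Lemma~\ref{l:level} and induction on the levels, \textsc{Solve} is a solver at level $\lambda_0$. The task $(\bw_0,\zero)$ has $\by=\bw_0$ and $\Delta=\|\nabla F_{\lambda_0}(\bw_0)\|$. This gradient is $\lambda_0$-Lipschitz and vanishes at the minimizers of $F$, so $\Delta\le\lambda_0R$. Also $F_{\lambda_0}(\bw_0)\le F^*+\lambda_0R^2/2$. Thus \eqref{e:solver} implies \eqref{e:guarantee}.

\paragraph{Cost.} If $\kappa\le1/2$, no queries are made. Otherwise let $\lambda_j=K^j\lambda_0$, and let $J$ be the first index with $\lambda_J\ge2L$, so that $K^J<2K\kappa$. Put $N=(T+1)n\le A\sqrt K$, where $A=C\ln^2K\ge2$.

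For $1\le j\le J$ there are $N^j$ calls at level $\lambda_j$, and each is preceded by one sketch. The sketched vector is a combination of $\ba$, $\ba_i$ and the final gradients of the earlier outer steps. So it has at most $T+2\le CK$ terms, and the sketch takes
\begin{align}
Q_j\le CK^9(D(\lambda_j)+1)\label{e:Q}
\end{align}
queries, none of which depends on the answer to another.

For (a), use $D(\lambda_j)\le WK^{-j/2}$. The number of rounds is
\begin{align*}
\sum_{j=1}^JN^j\Big\lceil\frac{Q_j}m\Big\rceil\le CK^9\sum_{j=1}^JA^j\Big(\frac Wm+K^{j/2}\Big)\le CK^{10}A^J\Big(\frac Wm+\sqrt\kappa\Big).
\end{align*}
Choose $\ln K=\max\{\ln100,\sqrt{\ln\bar\kappa\ln\ln\bar\kappa}\}$. Then $J\le1+\ln(2\bar\kappa)/\ln K$ and $\ln A\le C\ln\ln\bar\kappa$, so $CK^{10}A^J\le\Gamma(\kappa)$.

For (b), choose $K\ge100$ so large that $N\le K^p/2$. This is possible because $p>1/2$. The number of queries is at most
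\begin{align*}
CK^9\sum_{j=1}^J2^{-j}\big(S\lambda_0^{-p}+K^{pj}\big)=O_p\big(S\lambda_0^{-p}+\kappa^p\big),
\end{align*}
as claimed. \qed

\paragraph{Proof of Corollary~\ref{c:main}.} By Proposition~\ref{p:examples}, $D(\lambda)=2S\lambda^{-p}$ is a noise profile in both examples. For (a) and (c), take $\lambda_0=\epsilon/(2R^2)$. In (c) we may assume $L^p\le S$, since $\|\bH\|^p\le\tr\bH^p\le S$ for every Hessian $\bH$. For (b), take $\lambda_0=\mu/6$. By quadratic growth, the right side of \eqref{e:guarantee} is then at most $(F(\bw_0)-F^*)/2$, and we restart $\lceil\log_2(1/\epsilon)\rceil$ times. \qed

\section{Analysis of the block step}\label{a:block}
We use two published results.
\begin{itemize}
\item \emph{Matrix deviation} \cite{lmpv}. Let $\mathcal T\subset\R^d$ be bounded, with Gaussian width $w(\mathcal T)=\E\sup_{\bu\in\mathcal T}\ip\bg\bu$. For $\theta\ge1$, with probability at least $1-2e^{-\theta^2}$,
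\begin{align*}
\sup_{\bu\in\mathcal T}\big|\|\bG^\top\bu\|-\|\bu\|\big|\le\frac{C}{\sqrt r}\Big(w(\mathcal T)+\theta\sup_{\bu\in\mathcal T}\|\bu\|\Big).
\end{align*}
\item \emph{Center of gravity method} \cite[Theorem 2.1]{bubeck}. Let a convex function take values in $[-B,B]$ on a convex body in $\R^r$. Among the first $j$ points at which the method evaluates the gradient, one has value within $2B(1-1/e)^{j/r}$ of the minimum.
\end{itemize}

\subsection{Proof of Lemma~\ref{l:block}}
Dividing $F$ and $\ba$ by $\lambda$, we may assume that $\lambda=1$. We keep writing $L$ for the new smoothness constant and $d_\lambda$ for the effective dimension. Let $f(\bx)=F(\bx)-\ip\ba\bx$, and let $f_1$ be its envelope at level $1$. Expanding the square shows that $\bar\bx$ is the proximal point of $\bb$ for $f$, and that
\begin{align}
F_1(\by)=f_1(\bb)+\ip\ba\bb+\tfrac12\|\ba\|^2,\qquad
\bv:=\nabla f_1(\bb)=\nabla f(\bar\bx)=\bb-\bar\bx=\bar\bu-\ba.\label{e:tilt}
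\end{align}
So $\|\bv\|=\Delta$. Let $\bz_*$ be the exact minimizer of \eqref{e:block}, and put $\bx_*=\bb+\bG\bz_*$ and $\bu_*=\nabla f(\bx_*)$. Optimality gives $\bz_*=-\bG^\top\bu_*$.

\paragraph{Step 1: Implementation.} The function $\varphi$ is $1$-strongly convex and $L'$-smooth, where $L'=1+L(1+\|\bG\|^2)$. The ball of radius $\|\nabla\varphi(\zero)\|\le L'\|\bz_*\|$ around the origin contains $\bz_*$. If this radius is zero, take $\hat\bz=\zero$. Otherwise run the center of gravity method on the ball for $\lceil Cr\ln(2L')\rceil$ steps, and let $\hat\bz$ be the visited point with the smallest gradient. Since $\|\nabla\varphi\|^2\le2L'(\varphi-\min\varphi)$, we get
\begin{align}
\|\hat\bz-\bz_*\|\le\|\nabla\varphi(\hat\bz)\|\le\|\bz_*\|/(100L').\label{e:inexact}
\end{align}
Each gradient of $\varphi$ costs $r$ queries, and $\bG^\top\ba$ costs $r$ queries once. The cost bound follows from $\E\|\bG\|^2\le\E\|\bG\|_F^2=d$ and Jensen's inequality. If $\Delta=0$, the output is $\bb=\bar\bx$ and \eqref{e:solver} holds. Assume from now on that $\Delta>0$.

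\paragraph{Step 2: A width bound.} With $f^\star$ the convex conjugate of $f$, define
\begin{align*}
\Phi(\bu)=f^\star(\bu)+\tfrac12\|\bu\|^2-\ip\bb\bu+f_1(\bb),\qquad
\mathcal T=\{\bu:\Phi(\bu)\le\Delta^2/200\}.
\end{align*}
The conjugate of $f_1$ is $f^\star+\frac12\|\cdot\|^2$. So $\Phi$ is $1$-strongly convex, with minimum $0$ at $\bv$, and $\|\bu-\bv\|\le\Delta/10$ on $\mathcal T$. For $\sigma>0$, Fenchel's inequality gives
\begin{align*}
\sigma\ip\bg\bu\le\Phi(\bu)+f_1(\bb+\sigma\bg)-f_1(\bb).
\end{align*}
The functions $f$ and $F$ have the same Hessians, so \eqref{e:heat} below applies to $f_1$. It gives $\sigma w(\mathcal T)\le\Delta^2/200+\sigma^2d_\lambda/2$. Optimizing over $\sigma$, we get $w(\mathcal T)\le\Delta\sqrt{d_\lambda}/10$.

\paragraph{Step 3: The exact minimizer.} Take $\theta^2=C\ln(2+L)$. By matrix deviation and the choice of $r$, with probability at least $1-2e^{-\theta^2}$,
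\begin{align}
\big|\|\bG^\top\bu\|^2-\|\bu\|^2\big|\le\Delta^2/400\qquad\text{for all }\bu\in\mathcal T.\label{e:good}
\end{align}
The function $\hat\Phi(\bu)=\Phi(\bu)+\frac12(\|\bG^\top\bu\|^2-\|\bu\|^2)$ is convex. It is minimized at $\bu_*$, because $\bb-\bG\bG^\top\bu_*=\bx_*\in\partial f^\star(\bu_*)$. Hence $\hat\Phi\le\hat\Phi(\bv)$ on the segment $[\bv,\bu_*]$. On this segment $\Phi$ is finite, convex and lower semicontinuous, and therefore continuous.

Suppose that \eqref{e:good} holds and $\bu_*\notin\mathcal T$. Then some $\bu$ on the segment has $\Phi(\bu)=\Delta^2/200$, and
\begin{align*}
\hat\Phi(\bu)\ge\Delta^2/200-\Delta^2/800>\Delta^2/800\ge\hat\Phi(\bv),
\end{align*}
a contradiction. So \eqref{e:good} implies $\|\bu_*-\bv\|\le\Delta/10$.

To handle the failure event, we use cocoercivity of $\nabla f$ and $\bx_*-\bar\bx=\bv-\bG\bG^\top\bu_*$:
\begin{align}
\tfrac1L\|\bu_*-\bv\|^2\le\ip{\bu_*-\bv}{\bx_*-\bar\bx}\le\Delta\|\bu_*-\bv\|+\tfrac12\|\bG^\top\bv\|^2-\tfrac12\|\bz_*\|^2.\label{e:crude}
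\end{align}
Thus $\|\bu_*-\bv\|^2\le L^2\Delta^2+L\|\bG^\top\bv\|^2$ always holds. Since $\E\|\bG^\top\bv\|^4\le3\Delta^4$, the Cauchy--Schwarz inequality shows that the failure event contributes at most $(L^2+2L)\Delta^2(2e^{-\theta^2})^{1/2}\le\Delta^2/100$ to $\E\|\bu_*-\bv\|^2$. Therefore $\rms{\bu_*-\bv}\le\Delta/7$. Taking expectations in \eqref{e:crude} now gives $\rms{\bz_*}\le2\Delta$.

\paragraph{Step 4: The output.} Let $\bx=\bb+\bG\hat\bz$ and $\hat\bu=\nabla f(\bx)$. By \eqref{e:inexact} and $L\|\bG\|\le L'$, we have $\|\hat\bu-\bu_*\|\le\|\bz_*\|/100$. Hence
\begin{align*}
\rms{\nabla F(\bx)-\bar\bu}=\rms{\hat\bu-\bv}\le\Delta/7+\Delta/50\le\Delta/4.
\end{align*}
Also by \eqref{e:inexact}, $\|\bG^\top\hat\bu+\hat\bz\|=\|\nabla\varphi(\hat\bz)\|\le\|\hat\bz\|/2$, so $\ip{\bG^\top\hat\bu}{\hat\bz}\le-\frac12\|\hat\bz\|^2$. Bounding $f$ from below by its tangent at $\bx$ gives
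\begin{align*}
f_1(\bb)\ge f(\bx)+\ip{\hat\bu}{\bb-\bx}-\tfrac12\|\hat\bu\|^2\ge f(\bx)+\tfrac12\|\hat\bz\|^2-\tfrac12\|\hat\bu\|^2.
\end{align*}
We combine this with \eqref{e:tilt} and $F(\bx)=f(\bx)+\ip\ba\bb+\ip{\bG^\top\ba}{\hat\bz}$:
\begin{align*}
F(\bx)-F_1(\by)&\le\tfrac12\|\hat\bu\|^2+\ip{\bG^\top\ba}{\hat\bz}-\tfrac12\|\hat\bz\|^2-\tfrac12\|\ba\|^2\\
&\le\tfrac12\|\hat\bu\|^2+\tfrac12\big(\|\bG^\top\ba\|^2-\|\ba\|^2\big).
\end{align*}
The last bracket has mean zero, and $\frac12\E\|\hat\bu\|^2\le\frac12(5\Delta/4)^2\le\Delta^2$. This proves \eqref{e:solver}. \qed

\subsection{Proof of Theorem~\ref{t:block}}
Choose $K$ as in the proof of Theorem~\ref{t:main}(a), with $\lambda_{\rm b}/\lambda_0$ in place of $\kappa$. Let $J\ge0$ be the first index with $\lambda_J\ge\lambda_{\rm b}$. Run Algorithm~\ref{alg} with Gaussian sketches, replacing its first line by the block step at level $\lambda_J$. By Lemmas~\ref{l:level} and~\ref{l:block} this is a solver at level $\lambda_0$, so \eqref{e:guarantee} follows as before.

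We have $d_{\lambda_J}\le d_{\lambda_{\rm b}}$, $\lambda_J<K\lambda_{\rm b}$ and $N^j\le A^j\sqrt{\lambda_j/\lambda_0}$. By \eqref{e:Q} and Lemma~\ref{l:block}, the expected number of queries is at most
\begin{align*}
CK^9\sum_{j=1}^JA^j(d_{\lambda_j}+1)\sqrt{\lambda_j/\lambda_0}\ +\ CA^J\ell\,(d_{\lambda_{\rm b}}+\ell)^2\sqrt{K\lambda_{\rm b}/\lambda_0}.
\end{align*}
This is at most $CK^{10}A^J\le\Gamma(\lambda_{\rm b}/\lambda_0)$ times the bracket in the theorem. \qed

\section{Proof of Proposition~\ref{p:lower}}
Take $\bw_0=\zero$, and let $\bP$ extract the first $k$ coordinates. Draw $\bz$ uniformly from the sphere of radius $R$ in $\R^k$, and set $F(\bw)=\frac h2\|\bP\bw-\bz\|^2$. By fixing its coins, we may assume that the algorithm is deterministic.

Since $\|\bz\|$ is known, a function value reveals one linear functional of $\bz$, and so does a directional derivative. After orthogonalizing, and revealing extra functionals if necessary, we may assume that the algorithm sees exactly $j=\lfloor k/2\rfloor$ adaptively chosen orthonormal measurements.

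By induction and rotational invariance, conditionally on the first $i$ measurements, the unmeasured component of $\bz$ is uniform on a sphere centered at the origin in the remaining $k-i$ dimensions. The next measurement therefore multiplies its expected squared norm by $1-1/(k-i)$. After $j$ measurements, this component has conditional mean zero and expected squared norm $R^2(1-j/k)\ge R^2/2$. So any output $\bw$ has $\E F(\bw)\ge hR^2/4$, while $F^*=0$. Averaging over the coins, some fixed $\bz$ gives at least this expected error. \qed

\section{Proofs omitted from Section~\ref{s:framework}}\label{a:props}
\paragraph{Proof of Proposition~\ref{p:examples}.} Let $\bg'$ be a centered Gaussian vector whose covariance is an orthogonal projection $\bP$. Gaussian integration by parts and \eqref{e:moreau} give
\begin{align*}
\frac{d}{dt}\E F_\lambda(\by+\sqrt t\,\bg')=\frac12\E\tr\big(\bP\,\nabla^2F_\lambda(\by+\sqrt t\,\bg')\big)\le\frac{\lambda d_\lambda}2.
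\end{align*}
So for all $\by$ and $\sigma$,
\begin{align}
\E F_\lambda(\by+\sigma\bg')\le F_\lambda(\by)+\sigma^2\lambda d_\lambda/2.\label{e:heat}
\end{align}

\emph{Example 1.} Assume $\bv\ne\zero$, and split each sampled vector into its components along $\bv$ and orthogonal to it. This shows that $\bPi^{[r]}\bv$ has the distribution of $\chi\bv+\|\bv\|\sqrt{\chi/r}\,\bg'$. Here $r\chi$ is chi-squared with $r$ degrees of freedom, and $\bg'$ is an independent standard Gaussian vector on $\bv^\perp$. We apply \eqref{e:heat} conditionally on $\chi$. We then use $\lambda$-smoothness, together with $\E\chi=1$ and $\mathrm{Var}\,\chi=2/r$:
\begin{align*}
\E F_\lambda(\by')\le\E F_\lambda\Big(\by+\frac{(\chi-1)\bv}\lambda\Big)+\frac{d_\lambda\|\bv\|^2}{2r\lambda}\le F_\lambda(\by)+\frac{d_\lambda+2}{2r\lambda}\|\bv\|^2.
\end{align*}

\emph{Example 2.} Let $S=\sum_ic_i$. The vector $\by'-\by$ is a sum of $r$ independent mean-zero increments $\mathbf h=(v_i\be_i/\pi_i-\bv)/(r\lambda)$. By \eqref{e:moreau}, at every point $\nabla^2F_\lambda\preceq\lambda\bI$ and $(\nabla^2F_\lambda)_{ii}\le\lambda^{1-p}c_i$. Hence, at every point,
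\begin{align*}
\tfrac12\,\mathbf h^\top\nabla^2F_\lambda\,\mathbf h\le\frac1{r^2\lambda}\Big(\frac{\lambda^{-p}c_iv_i^2}{\pi_i^2}+\|\bv\|^2\Big).
\end{align*}
The right side has mean $(S\lambda^{-p}+1)\|\bv\|^2/(r^2\lambda)$. Add the increments one at a time and apply Taylor's theorem. The linear terms have mean zero, so $\E F_\lambda(\by')-F_\lambda(\by)\le(S\lambda^{-p}+1)\|\bv\|^2/(r\lambda)$. This is \eqref{e:profile} with $D(\lambda)=2S\lambda^{-p}$. \qed

\paragraph{Proof of Proposition~\ref{p:grad}.} Since $F_\lambda$ is convex and $\lambda$-smooth,
\begin{align*}
\|\nabla F_\lambda(\by')-\nabla F_\lambda(\by)\|^2\le2\lambda\big(F_\lambda(\by')-F_\lambda(\by)-\ip{\nabla F_\lambda(\by)}{\by'-\by}\big).
\end{align*}
Take expectations, and use $\E\by'=\by$ and \eqref{e:profile}. \qed

\end{document}
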